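\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\lst}{\leq_{\textnormal{st}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}[theo]{Definition}
\newtheorem{pr}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rk}[theo]{Remark}

\title{The size of a catalyst that replaces $n$ copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When $\mu^{*n}$ is stochastically dominated by $\nu^{*n}$, or $x^{\otimes n}$ is majorized by $y^{\otimes n}$, a telescoping identity produces an exact catalyst for the pair. We show that for each fixed $n\geq2$ its size is asymptotically optimal in the worst case. For vectors of dimension $d$ it has $nd^{n-1}$ coordinates, and we construct pairs whose catalysts all have at least $n(d-c_n)^{n-1}$, for every $d$ above a constant $c_n$. For measures jointly supported on $k$ points it has at most $\binom{k+n-2}{n-1}$ atoms, and this is asymptotically sharp as $k\to\infty$. For each fixed $d\geq4$, the worst-case dimension grows exponentially with $n$, and even infinite dimensional catalysts may need entropy linear in $n$.
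\end{abstract}
\maketitle

\section*{Introduction and notations}

This note starts from the work of Aubrun and Nechita \cite{an}, who relax stochastic domination and majorization in two ways: by taking $n$ copies, and by adding a catalyst. Their catalysts are all obtained from copies, by a construction which goes back to Duan, Feng, Li and Ying \cite{dfly}. We ask how much this step can be improved, and find that for fixed $n$ not even a constant factor can be saved. Section \ref{sec:meas} recalls the construction for measures and gives a first example. In Section \ref{sec:sumsets} we prove that its number of atoms is asymptotically optimal as the supports grow. Section \ref{sec:maj} discusses what is known for majorization and states our main result: the bound $nd^{n-1}$ on the dimension of a catalyst is sharp up to $O_n(d^{n-2})$. The proof occupies Section \ref{sec:proof}. Section \ref{sec:inf} gives exponential lower bounds in every fixed dimension $d\geq4$, in a form which also constrains infinite dimensional catalysts. Catalysis is always exact: no error and no correlation with the catalyst is allowed.

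Throughout, $n\geq2$ is an integer and $t^+=\max(t,0)$. We write $\mu*\nu$ for convolution, $\delta_u$ for a Dirac mass, and $jA$ for the set of sums of $j$ elements of a set $A$, repetitions allowed. Measures and vectors are often left unnormalized; two that are compared always have the same total mass. In any commutative ring we put
\begin{equation}\label{eq:tel}
h_n(X,Y)=\sum_{j=0}^{n-1}X^jY^{n-1-j},\qquad\text{so that}\qquad (Y-X)\,h_n(X,Y)=Y^n-X^n .
\end{equation}

\section{Catalysts for stochastic domination}\label{sec:meas}

For finite measures $\mu,\nu$ on $\R$ of equal mass, let $G_{\mu,\nu}(t)=\mu(-\infty,t]-\nu(-\infty,t]$.

\begin{defn}
We write $\mu\lst\nu$ if $G_{\mu,\nu}\geq0$. A nonzero finite measure $\pi$ is a \emph{catalyst} for $(\mu,\nu)$ if $\mu*\pi\lst\nu*\pi$, that is, if
\begin{equation}\label{eq:catm}
\int G_{\mu,\nu}(t-u)\,d\pi(u)\geq0\qquad\text{for all }t\in\R .
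\end{equation}
\end{defn}

By \eqref{eq:tel}, applied in the convolution ring, $\mu^{*n}\lst\nu^{*n}$ holds exactly when $h_n(\mu,\nu)$ is a catalyst. This is the argument of \cite[Lemma 3.9]{an}. The existence of catalysts was studied further in \cite{pst,fritz}. Our concern is their size.

\begin{defn}
Let $S(k,n)$ be the least integer with the following property: whenever $|\supp\mu\cup\supp\nu|\leq k$ and $\mu^{*n}\lst\nu^{*n}$, some catalyst for $(\mu,\nu)$ is supported on at most $S(k,n)$ points.
\end{defn}

The atoms of $h_n(\mu,\nu)$ are the sums of $n-1$ points of $\supp\mu\cup\supp\nu$. Hence
\begin{equation}\label{eq:upperS}
S(k,n)\leq\binom{k+n-2}{n-1}.
\end{equation}
For fixed $k$ this is of order $n^{k-1}$. A simple example shows that the exponent cannot be lowered by more than $2$.

\begin{pr}\label{pr:stamps}
For $k\geq4$ we have $S(k,n)\geq\lceil n/(k-3)\rceil^{k-3}$.
\end{pr}

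\begin{proof}
Let $r=k-3$, $g=\lceil n/r\rceil$ and $L=g^r$. We may assume $g\geq2$. With $\alpha=\sum_{i=1}^{r-1}\delta_{g^i}$, put
\[ \mu=\alpha+\delta_0+(1+\e)\delta_L,\qquad \nu=\alpha+(1+\e)\delta_1+\delta_{2L}. \]
The joint support has $k$ points. The function $G=G_{\mu,\nu}$ equals $1$ on $[0,1)\cup[L,2L)$, equals $-\e$ on $[1,L)$, and vanishes elsewhere.

Each atom of $\pi=h_n(\mu,\nu)$ has mass at least $1$, and the total mass stays bounded as $\e\to0$. The atoms include $iL$ for $0\leq i\leq2n-2$. They also include every integer in $[0,L)$, whose digits in base $g$ have sum at most $r(g-1)\leq n-1$. So for $t\in[0,2nL)$ some atom $u$ has $G(t-u)=1$, while for other $t$ no atom has $G(t-u)<0$. Thus \eqref{eq:catm} holds for small $\e>0$, and $\mu^{*n}\lst\nu^{*n}$.

Now take any finitely supported catalyst, translated so that its least atom is $0$. For each integer $t\in[1,L)$ we have $G(t)<0$, so some atom $u\geq0$ must satisfy $G(t-u)>0$. This forces $u\in(t-1,t]$. Counting the atom $0$, there are at least $L$ atoms.
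\end{proof}

\section{Iterated convolutions and sumsets}\label{sec:sumsets}

When $n$ is fixed, the bound \eqref{eq:upperS} is exact to first order.

\begin{theo}\label{th:meas}
For every fixed $n\geq2$,
\[ S(k,n)\sim\binom{k+n-2}{n-1}\sim\frac{k^{n-1}}{(n-1)!}\qquad\text{as }k\to\infty . \]
\end{theo}

We need a combinatorial lemma. Fix $r\geq n$ and $M\geq2$, and let $e_1,\dots,e_r$ be the standard basis of $\Z^r$. Put $A=\{je_i: 1\leq i\leq r,\ 0\leq j<M\}$. Let $\cK$ consist of $0$, the vectors $Me_i$, and the sums of $n$ distinct basis vectors. Call a set $E\subset\Z^r$ \emph{stable} if $E+e_i\subset E+\cK$ for every $i$.

\begin{lemma}\label{lem:stable}
The sumset $(n-1)A$ is stable. Every finite nonempty stable set $E$ satisfies
\begin{equation}\label{eq:stable}
|E|\geq\binom r{n-1}M^{n-1}-\binom r{n-1}^2M^{n-2}.
\end{equation}
\end{lemma}

\begin{proof}
An element of $(n-1)A+e_i$ is a sum of $n$ elements of $A$, one of which is $e_i$. If two of them lie on a common coordinate axis, their sum belongs to $A+\cK$ and we are done. Otherwise they are nonzero and lie on $n$ distinct axes. Subtracting the corresponding $n$ basis vectors removes the summand $e_i$ and leaves an element of $(n-1)A$.

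For the second claim, let $I$ be a set of $n-1$ indices. Choose $g\in E$ minimizing the sum of the coordinates outside $I$, and put $E_I=E\cap(g+\Z^I)$. Given $u\in E_I$ and $i\in I$, write $u+e_i=u'+v$ with $u'\in E$ and $v\in\cK$. By minimality $v$ is supported in $I$, so $u'\in E_I$. Since $|I|<n$, we also have $v\in M\Z^I$. The image of $E_I-g$ in $(\Z/M\Z)^I$ is therefore closed under addition of each $e_i$, and is the whole group. Choose $E'_I\subset E_I$ with one point in each of the $M^{n-1}$ classes.

For $I\neq J$, the points of $E'_I\cap E'_J$ agree outside $I\cap J$ and are distinct modulo $M$, so there are at most $M^{n-2}$ of them. Inclusion--exclusion gives \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:meas}]
Identify $\Z^r$ with a subgroup of $\R$ by taking for $e_1,\dots,e_r$ rationally independent numbers. Let $\alpha,\beta,\gamma$ be the counting measures of $A$, $\{e_1,\dots,e_r\}$ and $\cK$. For $\e,\sigma>0$ put
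\[ \mu=\alpha+\e\,\beta*\delta_\sigma+\gamma,\qquad \nu=\alpha+\e\,\beta+\gamma*\delta_{n\sigma}. \]
The joint support has at most $rM+1+2|\cK|$ points, and $|\cK|$ does not depend on $M$.

Expand $\mu^{*n}$ and $\nu^{*n}$. The terms with $i$ factors $\beta$ and $j$ factors $\gamma$ are translates of one measure, by $i\sigma$ and by $jn\sigma$ respectively. Their contribution to $G_{\mu^{*n},\nu^{*n}}$ is nonnegative unless $j=0$ and $i\geq1$. These exceptional contributions are $O(\e)$ uniformly in $\sigma$, and they vanish outside
\[ (n-1)A+\{e_1,\dots,e_r\}+[0,n\sigma)\ \subset\ (n-1)A+\cK+[0,n\sigma), \]
where the inclusion is Lemma \ref{lem:stable}. On the latter set the term $(i,j)=(0,1)$ contributes at least $1$. So we can fix $\e$ such that $\mu^{*n}\lst\nu^{*n}$ for all $\sigma>0$.

Suppose that along a sequence $\sigma\to0$ there are catalysts with $K$ atoms. After translating and passing to a subsequence, one atom is $0$ and every atom converges in $[-\infty,\infty]$. Let $E$ be the set of those limits which belong to $\Z^r$. We have
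\[ G_{\mu,\nu}=\sum_{v\in\cK}\mathbf 1_{[v,v+n\sigma)}-\e\sum_{i=1}^r\mathbf 1_{[e_i,e_i+\sigma)} . \]
If $u$ is an atom, then \eqref{eq:catm} at $t=u+e_i$ yields an atom $u'$ and $v\in\cK$ with $0\leq u+e_i-u'-v<n\sigma$. In the limit, $E$ is stable. Hence for small $\sigma$ the right side of \eqref{eq:stable} bounds from below the size of the support of every catalyst.

Taking $M=\lfloor(k-1-2|\cK|)/r\rfloor$ gives $\liminf_{k}S(k,n)/k^{n-1}\geq\binom r{n-1}r^{1-n}$. Let $r\to\infty$ and compare with \eqref{eq:upperS}.
\end{proof}

\section{Catalysts for majorization}\label{sec:maj}

Let $P_d$ be the set of probability vectors with $d$ coordinates, and $P_\infty$ the set of those with countably many. Zero coordinates may be added or removed freely. We write $x\prec y$ if, for each $l$, the $l$ largest coordinates of $x$ have sum at most that of the $l$ largest coordinates of $y$. A \emph{catalyst} for $(x,y)$ is a probability vector $z$ with $x\otimes z\prec y\otimes z$. Majorization governs the local transformations of bipartite pure states \cite{nielsen}, and a catalyst is an entangled state which is borrowed and returned intact \cite{jp}.

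\begin{defn}
Let $C(d,n)$ be the least integer $K$ such that every pair $x,y\in P_d$ with $x^{\otimes n}\prec y^{\otimes n}$ has a catalyst in $P_K$.
\end{defn}

Reading \eqref{eq:tel} with direct sums and tensor products, Duan, Feng, Li and Ying \cite[Corollary 1]{dfly} obtained
\[ C(d,n)\leq nd^{n-1}. \]
Their construction and its variants are now a standard source of upper bounds on the size of catalysts, see for instance \cite{wilming,lk}. The pairs which have a finite catalyst were characterized by Turgut \cite{turgut} and Klimesh \cite{klimesh}, and Jensen \cite{jensen} extended the sufficient conditions of \cite{an} for majorization of tensor powers.

Less is known about lower bounds. Catalysts are useless for $d\leq3$ \cite{jp}, while for $d\geq4$ their dimension cannot be bounded in terms of $d$ alone \cite{dk}. Lower bounds in terms of the coordinates of a given pair appear in \cite{sg,gg,guo}, and the recent preprint \cite{share} measures the dimension against the margin in the conditions for catalysis. To our knowledge, no earlier result excludes that $C(d,n)$ is polynomial in $d$ and $n$. We show that the upper bound is sharp for fixed $n$, including the factor $n$.

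\begin{theo}\label{th:main}
For every $n\geq2$ there is an integer $c_n$ such that, for all $d>c_n$,
\[ n(d-c_n)^{n-1}\leq C(d,n)\leq nd^{n-1}. \]
\end{theo}

Our constant $c_n$ is very large. The next theorem is less precise, but it holds in every dimension where catalysis occurs. Put
\[ J(4,n)=3^{\lfloor(n-1)/4\rfloor},\qquad J(d,n)=\max_{1\leq j\leq n-1}\binom{n-1}j(d-4)^j\geq\frac{(d-3)^{n-1}}n\quad(d\geq5). \]

\begin{theo}\label{th:fixed}
For all $d\geq4$ and $n\geq2$ there are $x,y\in P_d$ with $x^{\otimes n}\prec y^{\otimes n}$ such that every catalyst $z\in P_\infty$ satisfies $\max_iz_i\leq1/J(d,n)$. In particular $C(d,n)\geq J(d,n)$.
\end{theo}

Thus $\log C(d,n)$ is of order $n\log d$, uniformly for $d\geq4$ and $n\geq5$.

These theorems do not follow from the previous sections. The passage from measures to vectors in \cite[Lemma 4.3]{an} has no converse, so it does not transfer lower bounds. We work with vectors directly, in the following notation.

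Let $\cA$ be the ring of finite real combinations $P=\sum_{r>0}P(r)[r]$, with $[r][r']=[rr']$ and unit $1=[1]$. A vector $x$ is identified with $\sum_{x_i>0}[x_i]$, so that direct sums and tensor products become sums and products. We write $P\geq0$ if all coefficients are nonnegative, and then $|P|$ is their sum. For $t>0$ put
\[ F_P(t)=\sum_rP(r)\,(r/t-1)^+,\qquad\text{so that}\qquad F_{PP'}(t)=\sum_rP'(r)F_P(t/r). \]
We write $P\succeq P'$ if $F_P\geq F_{P'}$. This relation is preserved by addition, and by multiplication by elements $\geq0$. For vectors of equal sum, the usual criterion for majorization \cite[Proposition 4.2]{an} says that $x\prec y$ if and only if $y\succeq x$.

\section{Proof of the main theorem}\label{sec:proof}

We first describe the idea. The vectors $x$ and $y$ share $m=d-c_n$ equal coordinates. The function $F_{y-x}$ has a negative bump, and a positive plateau which is about $m^{n-1}$ times lower. An extreme coordinate of a catalyst meets the negative bump, and about $m^{n-1}$ coordinates must meet the plateau to compensate. In $h_n(x,y)$ this extreme coordinate has multiplicity $n$. The catalyst condition is linear, so $h_n(x,y)/n$ would do as well if fractional multiplicities were allowed. The factor $n$ must therefore come from integrality. We force any small catalyst to imitate $h_n(x,y)$ as far as a coordinate of multiplicity one.

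Fix $n$ and put
\[ D=4n-3,\qquad \theta=n^{-3}9^{-n},\qquad N=2n/\theta. \]
Consider polynomials in $X,Y,T_0,\dots,T_N$. Give \emph{weight} $0$ to $X$ and $Y$, weight $1$ to $T_0$, and weight $2$ to $T_1,\dots,T_N$. For a polynomial $f=f_+-f_-$, split according to the signs of its coefficients, define
\[ \xi=1+Xf_++Yf_-,\qquad \eta=1+Yf_++Xf_-,\qquad \Gamma=\tfrac1n h_n(\xi,\eta). \]
Note that $\eta-\xi=(Y-X)f$.

\begin{lemma}\label{lem:poly}
There are an integer $L\geq1$ and a polynomial $f$ with integer coefficients and weights in $[1,D]$ such that $f|_{T_0=0}=T_1+\dots+T_N$ and
\begin{equation}\label{eq:fG}
f\,\Gamma=-LT_0+R+R'.
\end{equation}
Here all terms of $R'$ have weight greater than $D$, while $R$ has nonnegative coefficients, has weights in $[2,D]$, and satisfies $R(2,2,1,\dots,1)\leq\theta L/(4n)$.
\end{lemma}

\begin{proof}
Let $L$ be arbitrary for now, and denote parts of weight $w$ by a superscript. The terms of $f$ not divisible by $T_0$ are prescribed. Put $f^{(1)}=-LT_0$. For $2\leq w\leq D$ we have
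\[ (f\Gamma)^{(w)}=f^{(w)}+\sum_{1\leq v<w}f^{(v)}\Gamma^{(w-v)}, \]
and the sum depends only on $f^{(1)},\dots,f^{(w-1)}$. Give each monomial divisible by $T_0$ the unique integer coefficient in $f^{(w)}$ for which its coefficient in $(f\Gamma)^{(w)}$ lies in $[0,1)$.

By induction, $f^{(w)}$ and $(f\Gamma)^{(w)}$ have degree less than $w$ in $(X,Y)$, and $\Gamma^{(w)}$ has degree at most $w$. So the monomials of $R$ belong to a finite set independent of $L$. Those divisible by $T_0$ have coefficients in $[0,1)$. The others have nonnegative coefficients independent of $L$, as one sees by setting $T_0=0$. Thus $R(2,2,1,\dots,1)$ is bounded independently of $L$, and it suffices to take $L$ large.
\end{proof}

We now define the vectors. Let $s_0,\dots,s_N,a$ be distinct primes. Let $\Lambda$ be the multiplicative group generated by $s_0,\dots,s_N$, and $\Lambda_+$ the set of its elements with nonnegative exponents. Let $\omega:\Lambda\to\Z$ be the homomorphism sending $s_i$ to the weight of $T_i$. For $1\leq i\leq N$ put
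\[ \Lambda_i=\{\lambda\in\Lambda\setminus\{1\}:\ \omega(\lambda)\geq0,\ s_i^{2n-2}/\lambda\in\Lambda_+\}. \]
These sets are finite and their elements have weight at most $D-1$. They are pairwise disjoint, since in an element of $\Lambda_i$ the exponent of $s_i$ is positive and no other exponent is.

Fix an integer $m\geq1$. Choose $0<b<s_0/a^{n-1}<b'$ so that $s_0,\dots,s_N,a,b,b'$ are multiplicatively independent, with $b'/b$ so close to $1$ that
\begin{enumerate}
\item[(i)] the number $\kappa=b'/(bm^{n-1})$ satisfies $\kappa\,(nm^{n-1}-1)<n$;
\item[(ii)] no interval $[bt,b't]$ contains two elements of $\Lambda_1\cup\dots\cup\Lambda_N$.
\end{enumerate}
Let $\cG$ be the group generated by these $N+4$ numbers, and extend $\omega$ to $\cG$ by giving weight $D+1$ to $a,b,b'$. Let $\Omega$ be the finite set of elements of $\cG$ with nonnegative exponents and weight in $(D,n(D+1)]$.

The last parameter is $\sigma>0$. It will tend to $0$ with everything else fixed. Put $\e=L\sigma b'/m^{n-1}$ and define in $\cA$
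\begin{align*}
X&=[1]+[1-\sigma], & Y&=[1+\sigma]+[1-2\sigma], & T_i&=[s_i],\\
U&=[b+\e]+[b'-\e], & V&=[b]+[b'], & W&=[1+\sqrt\sigma]+[1-\sqrt\sigma].
\end{align*}
Our polynomials thereby become elements of $\cA$. With $\Delta=Y-X$, we have
\begin{gather*}
tF_\Delta(t)=\min(t-1+2\sigma,\ \sigma,\ 1+\sigma-t)^+,\\
tF_{V-U}(t)=\min(t-b,\ \e,\ b'-t)^+,\qquad tF_{W-2}(t)=(\sqrt\sigma-|t-1|)^+ .
\end{gather*}
Finally, with $Q=\sum_{v\in\Omega}[v]$, put
\[ x_\circ=\xi+m[a]+U,\qquad y_\circ=\eta+m[a]+V,\qquad x=x_\circ+2Q,\qquad y=y_\circ+WQ. \]
The vectors $x$ and $y$ have the same sum. Each has $m+c_n$ coordinates, where $c_n=|\xi|+2+2|\Omega|$ depends only on $n$.

\begin{lemma}\label{lem:copies}
For small $\sigma$ we have $x^{\otimes n}\prec y^{\otimes n}$.
\end{lemma}

\begin{proof}
The pair $(x,y)$ is a sum of pairs, each of which is some $[r]$ times one of
\[ (1,1),\quad (X,Y),\quad (U,V),\quad (2,W),\quad (Y,X). \]
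In all but the last, the first member is majorized by the second. The same is true of any product of $n$ such pairs which has a factor of type $(2,W)$. To see this it suffices to check that $2Y^j\prec WX^j$ for $j\leq n-1$. The coordinates of $2Y^j$ have mean $c=(1-\sigma/2)^j$ and lie between $c(1-\sqrt\sigma)$ and $c(1+\sqrt\sigma)$. Since a convex function lies below its chords, $2Y^j\prec2^j[c]W$. Also $2^j[c]\prec X^j$, and the claim follows.

Expand $x^n$ and $y^n$ in parallel. Among the products just discussed, keep for each $v\in\Omega$ one product of $[v](2,W)$ with $n-1$ copies of $(1,1)$, and discard the rest. This gives
\begin{equation}\label{eq:step1}
y^n-x^n\succeq y_\circ^n-x_\circ^n+(W-2)Q .
\end{equation}

Write $h_n(x_\circ,y_\circ)=n\Gamma+H$, where $H\geq nm^{n-1}[a^{n-1}]$ collects the products with a factor from $m[a]$, $U$ or $V$. Since $y_\circ-x_\circ=\Delta f+V-U$, the identities \eqref{eq:tel} and \eqref{eq:fG} yield
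\[ y_\circ^n-x_\circ^n\succeq n\Big(m^{n-1}[a^{n-1}](V-U)-L[s_0]\Delta\Big)+\Delta(nR'+fH). \]
The first term is $\succeq0$. Indeed $F_\Delta(t/s_0)$ vanishes unless $t=s_0+O(\sigma)$, and for such $t$
\[ m^{n-1}F_{V-U}(t/a^{n-1})=L\sigma b'a^{n-1}/t\geq L\sigma s_0/t\geq LF_\Delta(t/s_0). \]
Next, $nR'+fH$ is a combination with fixed coefficients of elements $[v+O(\sigma)]$ with $v\in\Omega$. So $F_{\Delta(nR'+fH)}$ is $O(\sigma)$ and vanishes outside an $O(\sigma)$-neighborhood of $\Omega$. On that neighborhood $F_{(W-2)Q}\geq\sqrt\sigma/2$. Hence the right side of \eqref{eq:step1} is $\succeq0$.
\end{proof}

The next lemma is where integrality produces the factor $n$. For $P\in\cA$ put $\psi_P=F_{\Delta P}/\sigma$. Thus $\psi_P(t)=\sum_rP(r)\phi(t/r)$, where $\phi=F_\Delta/\sigma\geq0$. With $u=1+\sigma$, the function $\phi$ is at least $1$ on $[1-\sigma,1]$ and vanishes on $[u,\infty)$. On $[1,u]$ it equals $(u/t-1)/\sigma$, which decreases from $1$ to $0$. Define $\gamma_0,\dots,\gamma_{n-1}\in\cA$ by
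\[ \tfrac1nh_n(1+X\tau,1+Y\tau)=\sum_{j=0}^{n-1}\gamma_j\tau^j . \]

\begin{lemma}\label{lem:int}
Let $0<\sigma<1/2$. Let $z^{(0)},\dots,z^{(2n-2)}\in\cA$ have nonnegative integer coefficients, with $z^{(0)}\neq0$. Suppose that $z^{(l)}=\sum_j\gamma_jE_{l-j}$ for $0\leq l\leq2n-2$, where $E_l\in\cA$, $E_l=0$ for $l<0$, and $\psi_{E_l}\leq\theta$ for $1\leq l\leq2n-2$. Then $\sup\psi_{z^{(0)}}\geq n$.
\end{lemma}

\begin{proof}
We have $\gamma_j\geq0$, $\sum_j|\gamma_j|=3^{n-1}$ and $\gamma_0=1$, so $E_0=z^{(0)}$. Moreover $\gamma_{n-1}=h_n(X,Y)/n$ is the sum of $\frac1n[u^{n-1}]$ and of multiples of elements $[r]$ with $r\leq u^{n-2}$.

For $1\leq l\leq n-1$, isolating this top term gives
\[ 0\leq\psi_{z^{(l+n-1)}}(u^{n-1}t)\leq\tfrac1n\psi_{E_l}(t)+3^{n-1}\theta . \]
Hence $|\psi_{E_l}|\leq n3^{n-1}\theta$ for these $l$. Setting $g=\psi_{\gamma_{n-1}z^{(0)}}$, we get
\begin{equation}\label{eq:close}
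|\psi_{z^{(n-1)}}-g|\leq n9^{n-1}\theta=\frac1{9n^2}.
\end{equation}

Let $\zeta$ be the largest coordinate of $z^{(0)}$. If at least $n$ coordinates of $z^{(0)}$, counted with multiplicity, exceed $\zeta/u$, then $\psi_{z^{(0)}}(\zeta/u)\geq n$ and we are done. Suppose that at most $n-1$ do, and put $t_0=u^{n-1}\zeta$. For $t\geq t_0$, only the products of these coordinates with $\frac1n[u^{n-1}]$ contribute to $g(t)$. Therefore
\[ g(t)\leq1-\tfrac1n\qquad(t\geq t_0). \]

Let $w=1+\sigma/(2n)$. Then $g(t_0u/w)\geq\phi(u/w)/n=1/(2n^2)$. By \eqref{eq:close}, $\psi_{z^{(n-1)}}(t_0u/w)>0$, so $z^{(n-1)}$ has a coordinate $r>t_0/w$. Its multiplicity is at least $1$. At $t=\max(r,t_0)$ we have $1\leq t/r\leq w$, and so
\[ \psi_{z^{(n-1)}}(t)\geq\phi(w)=\frac{1-1/(2n)}w\geq1-\frac3{4n}\geq g(t)+\frac1{4n}. \]
This contradicts \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
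By Lemma \ref{lem:copies}, it suffices to show that for small $\sigma$ every catalyst for $(x,y)$ has at least $nm^{n-1}$ nonzero coordinates. Suppose instead that along a sequence $\sigma\to0$ there are catalysts $z$ with $K<nm^{n-1}$ nonzero coordinates, $K$ being fixed. By (i), $\kappa K<n$.

\smallskip
\emph{Step 1: labeling the coordinates.} Scale $z$ so that its largest coordinate is $1$, and pass to a subsequence along which each $z_j$ has a limit $\bar z_j\geq0$. Among the limits which lie in $\cG$, choose one of least weight and divide all coordinates by it. Now one limit equals $1$, and every limit in $\cG$ has nonnegative weight. For $\lambda\in\Lambda$ put
\[ Z_\lambda=\sum_{j:\ \bar z_j=\lambda}[z_j],\qquad K_\lambda=\#\{j:\ b\bar z_j\leq s_0\lambda\leq b'\bar z_j\}. \]
For $\rho=\prod s_i^{k_i}\in\Lambda_+$, let $f_\rho\in\cA$ be the value of the part of $f$ which has degree $k_i$ in $T_i$ for every $i$. Define $\Gamma_\rho$ and $R_\rho$ in the same way.

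\smallskip
\emph{Step 2: localizing the catalyst condition.} Let $\lambda\in\Lambda$ have weight at most $D-1$, and put $A_\lambda=\sum_\rho f_\rho Z_{s_0\lambda/\rho}$. We claim that for small $\sigma$
\begin{equation}\label{eq:local}
\psi_{A_\lambda}\geq-L\kappa K_\lambda .
\end{equation}
The catalyst condition reads
\[ F_{\Delta fz}+F_{(W-2)Qz}+F_{(V-U)z}\geq0 . \]
We examine it on a small fixed neighborhood of $s_0\lambda$. The support of $F_{\Delta f_\rho[z_j]}$ shrinks to the point $\rho\bar z_j$, so the first term equals $\sigma\psi_{A_\lambda}$ there. The second term vanishes there: an equality $v\bar z_j=s_0\lambda$ with $v\in\Omega$ would make $\bar z_j$ an element of $\cG$ of negative weight. The third term is at most $K_\lambda\e/b=\sigma L\kappa K_\lambda$. Outside the neighborhood $\psi_{A_\lambda}=0$, which proves \eqref{eq:local}.

We have $A_\lambda=0$ outside a finite set of $\lambda$ which does not depend on $\sigma$. So we can fix a $\sigma<1/2$ in our sequence for which all the inequalities \eqref{eq:local} hold.

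\smallskip
\emph{Step 3: dividing by $\Gamma$.} Since $\Gamma_1=1$, induction on the weight defines elements $B_\lambda\in\cA$ with
\begin{equation}\label{eq:B}
B_\lambda=0\quad\text{if }\omega(\lambda)<0,\qquad Z_\lambda=\sum_{\rho\in\Lambda_+}\Gamma_\rho B_{\lambda/\rho}\quad\text{for all }\lambda\in\Lambda .
\end{equation}
Put $\beta_\lambda=\sup\psi_{B_\lambda}\geq0$. Let $\omega(\lambda)\leq D-1$. By \eqref{eq:fG},
\[ A_\lambda=-L[s_0]B_\lambda+\sum_\rho R_\rho B_{s_0\lambda/\rho}, \]
because the terms of $R'$ meet only indices of negative weight. Each $s_0\lambda/\rho$ with $R_\rho\neq0$ has smaller weight than $\lambda$. Also $R_\rho\geq0$ and $\sum_\rho|R_\rho|\leq\theta L/(4n)$. So \eqref{eq:local} gives
\[ \beta_\lambda\leq\kappa K_\lambda+\frac\theta{4n}\sup_{\omega(\lambda')<\omega(\lambda)}\beta_{\lambda'} . \]
By induction $\beta_\lambda\leq2n$ in this range of weights. Consequently
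\begin{equation}\label{eq:beta}
\beta_1\leq\kappa K<n,\qquad \beta_\lambda\leq\kappa K_\lambda+\theta/2\quad(\omega(\lambda)\leq D-1).
\end{equation}

\smallskip
\emph{Step 4: choosing a direction.} By (ii), each index $j$ is counted in $K_\lambda$ for at most one $\lambda\in\Lambda_1\cup\dots\cup\Lambda_N$. Hence there is an $i$ with $K_\lambda\leq K/N$ for all $\lambda\in\Lambda_i$. For these $\lambda$ we get $\beta_\lambda\leq n/N+\theta/2=\theta$.

Let $\Lambda_i'$ be the set of elements of $\Lambda_i$ which are not powers of $s_i$. We show by induction on the weight that $B_\lambda=0$ for $\lambda\in\Lambda_i'$. If $\rho\in\Lambda_+\setminus\{1\}$, then $\lambda/\rho$ either has negative weight or is an element of $\Lambda_i'$ of smaller weight. So \eqref{eq:B} gives $B_\lambda=Z_\lambda$. If $Z_\lambda$ were nonzero we would have $\beta_\lambda\geq1>\theta$. Thus $B_\lambda=0$.

It follows that for $\lambda=s_i^l$ with $0\leq l\leq2n-2$, only the powers $\rho=s_i^j$ contribute to \eqref{eq:B}. Setting all of $T_0,\dots,T_N$ except $T_i$ to zero turns $(\xi,\eta)$ into $(1+XT_i,1+YT_i)$. So $\Gamma_{s_i^j}$ equals $[s_i^j]\gamma_j$ for $j<n$ and vanishes for $j\geq n$. Lemma \ref{lem:int} therefore applies to
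\[ z^{(l)}=[s_i^{-l}]Z_{s_i^l},\qquad E_l=[s_i^{-l}]B_{s_i^l}. \]
Since $z^{(0)}=Z_1=B_1$, it gives $\beta_1\geq n$, contradicting \eqref{eq:beta}.
\end{proof}

\section{Fixed dimension and infinite dimensional catalysts}\label{sec:inf}

In fixed dimension we use explicit pairs and bound the largest coordinate of the catalyst. Put $F=F_{y-x}$ and $\Phi(t)=tF(t)$. For any summable nonnegative vector $w$, the quantity $\sum_i(w_i-t)^+$ is the supremum over $l\geq0$ of the sum of the $l$ largest coordinates minus $lt$. So every catalyst $z\in P_\infty$ satisfies
\begin{equation}\label{eq:catv}
\sum_{z_i>0}z_i\,\Phi(t/z_i)\geq0\qquad(t>0),
\end{equation}
a sum with finitely many nonzero terms. We let $z_1$ be the largest coordinate of $z$.

\begin{proof}[Proof of Theorem \ref{th:fixed}]
In both cases below we first fix an integer $j\geq1$ and a number $q\in(1/2,1)$. We put $v=q^{j+1/2}$ and $v'=q^{j+3/4}$, and then take $\e>0$ small. Let $H=h_n(x,y)$. The relation $x^{\otimes n}\prec y^{\otimes n}$ amounts to
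\begin{equation}\label{eq:goal}
F_{y^n-x^n}(t)=\sum_rH(r)F(t/r)\geq0\qquad(t>0).
\end{equation}
In both cases $H(1)\geq1$, $F\geq-O(\e)$ everywhere, and $F$ is bounded below on $(0,v']$ by a positive constant independent of $\e$. So \eqref{eq:goal} holds for $t\leq v'$, and only $t>v'$ needs attention.

\smallskip
\emph{The case $d\geq5$.} Choose $j$ with $J:=J(d,n)=\binom{n-1}j(d-4)^j$, and $q$ so close to $1$ that $v\geq1-1/J$. With $\delta=Jv\e$, put
\[ x=\Big(1-\e,\ q+\e,\ \underbrace{q,\dots,q}_{d-5},\ v+\delta,\ \frac{v-\delta}2,\ \frac{v-\delta}2\Big),\qquad y=(1,\ \underbrace{q,\dots,q}_{d-4},\ v,\ v,\ 0). \]
Then
\[ \Phi(t)=\min(t,\,v-\delta-t)^+-(\delta-|t-v|)^++\min(t-q,\,\e,\,1-t)^+, \]
and the minimum of $F$ is $F(v)=-J\e$.

Let $t>v'$. Apart from the $n$ numbers $(1-\e)^i$ with $0\leq i<n$, each coordinate $r$ of $H$ is at most $q+\e$. Such an $r$ has $t/r>v+\delta$ and contributes a nonnegative amount to \eqref{eq:goal}. The $n$ largest coordinates contribute at least $-nJ\e$ in total, and can be negative contributors only if $t=v+O(\e)$. In that case consider the $nJ$ coordinates of $H$ which are products of $j$ factors near $q$ and $n-1-j$ factors near $1$. They have $t/r=\sqrt q+O(\e)$, so each contributes at least $\e$. This proves \eqref{eq:goal}.

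We have $\Phi(v)=-\delta$, and $\Phi\leq\e$ on $[v,\infty)$. So \eqref{eq:catv} at $t=vz_1$ gives $\delta z_1\leq\e(1-z_1)$. Hence $1/z_1\geq1+Jv\geq J$.

\smallskip
\emph{The case $d=4$.} Let $j=\lfloor(n-1)/4\rfloor$. There is nothing to prove if $j=0$. Since $n-j>3j$, we can choose $q$ with $q(n-j)\geq3j$. Put
\[ x=\Big(1-\e,\ q+3\e,\ \frac v2-\e,\ \frac v2-\e\Big),\qquad y=(1,\ q,\ v,\ 0). \]
Here $\Phi(t)=\min(t,v-2\e-t)$ on $(0,v]$ and $\Phi=-2\e$ on $[v,q]$. Moreover $-2\e\leq\Phi\leq\e$ on $[q,1]$, and $\Phi=0$ on $[1,\infty)$.

Let $t>v'$. If $x^{\otimes n}$ has coordinates exceeding $t$, they are the products $x_1^{n-i}x_2^i$ with $0\leq i\leq l$, for some $l\leq j$. Their sum is $\sum_{i\leq l}\binom ni(1-\e)^{n-i}(q+3\e)^i$. At $\e=0$ this is the sum of the corresponding coordinates of $y^{\otimes n}$, and its derivative there is
\[ -n\bigg(1+\sum_{i=1}^l\binom{n-1}{i-1}q^{i-1}\Big(\frac{q(n-i)}i-3\Big)\bigg)<0 . \]
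For small $\e$ it is thus at most the sum of equally many coordinates of $y^{\otimes n}$. This gives $F_{x^n}(t)\leq F_{y^n}(t)$, which is \eqref{eq:goal}.

Let $z$ be a catalyst and $\Sigma(t)=\sum_{z_i\geq t}z_i$. For $t\geq vz_1$, \eqref{eq:catv} gives
\[ 0\leq\e\big(\Sigma(t)-\Sigma(t/q)\big)-2\e\,\Sigma(t/q), \]
that is, $\Sigma(t)\geq3\Sigma(t/q)$. Taking $t=qz_1,\dots,q^jz_1$ yields $1\geq3^j\Sigma(z_1)\geq3^jz_1$.
\end{proof}

\begin{rk}
For the pairs of Theorem \ref{th:fixed}, every catalyst is majorized by the uniform vector of dimension $J(d,n)$, so its Shannon entropy is at least $\log J(d,n)$. Allowing infinite dimensional catalysts, as in \cite[Section 6]{an}, therefore does not remove the need for entanglement linear in $n$.
\end{rk}

\begin{rk}
We have not determined the exact growth as $n\to\infty$. For fixed $d\geq5$, the limit points of $C(d,n)^{1/n}$ lie in $[d-3,d]$. For fixed $k\geq4$, those of $\log S(k,n)/\log n$ lie in $[k-3,k-1]$.
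\end{rk}

\end{document}
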